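# Critical Damping as the Sharp Threshold for Network-Independent Convergence of AGC with Optimal Load Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Frequency-based optimal load control converges on every linearized, lossless, damped power network, and simulations suggest that it also helps automatic generation control (AGC). We ask when this network-independent guarantee survives the combination. We consider tie-line bias AGC with governor and turbine lags, in areas that are strictly passive without their controllable loads. We find that all trajectories converge, for all networks and all strongly convex disutilities, if and only if the AGC gain is at most the value that critically damps the area's regulation loop. Linear loads tolerate a gain between 27/8 and 4 times larger. Between the two thresholds, one load with a deadband creates a periodic orbit on a suitable network, although every linearization is stable. Near critical damping, the largest load gain that is safe on all networks scales as the inverse square of the loop's overshoot, up to logarithmic factors.

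## I. Introduction

Controllable loads can respond to a power imbalance within a second, while generators under automatic generation control (AGC) need about a minute. Load-side frequency control will be installed in systems that already run AGC. It is therefore important to know whether the two mechanisms, each stable alone, are stable together.

Zhao *et al.* showed that loads which set their marginal disutility equal to the local frequency deviation turn the swing dynamics into a primal-dual algorithm for an *optimal load control (OLC)* problem [1][2]. Convergence needs no tuning and no knowledge of the network. They also simulated OLC together with AGC and observed better transients than with AGC alone [1, Sec. V-C], but did not analyze the combination. Kasis *et al.* extended the convergence theory to generation that responds passively to local frequency [3]. Mallada *et al.* and Trip and De Persis designed distributed controllers that take over the role of AGC [4][5], and Li *et al.* gave AGC itself an optimization interpretation [6]. Simpson-Porco and Monshizadeh proved that conventional AGC is stable for much more general models than ours, provided it is sufficiently slow [7][8]. Pates and Mallada obtained network-independent frequency-domain tests for linear models, including AGC [9]. To our knowledge, it has not been determined how slow AGC must be to tolerate nonlinear load control on every network.

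We determine this exactly for the linearized lossless model of [1], assuming that each area is strictly passive without its controllable loads. The difficulty is that AGC measures tie-line flows, so it treats the response of its own loads as a disturbance and cancels it after a lag. The network therefore sees a filtered load response, which need not dissipate energy. If the cancellation does not overshoot, the filter is a multiplier of the O'Shea–Zames–Falb class [10][11], and convergence follows. Our main result is the converse: any overshoot, however small, permits a sustained oscillation for some load and some network.

Converse passivity theorems [12][13] and periodic orbits built from obstructions to multipliers [14][15] are the precedents for this converse. Here the destabilizing environment must be a finite, damped, linear power network. The area must then export energy at every harmonic separately, and we construct a waveform that does so right down to critical damping.

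Section II gives the model. Section III states the results, and Section IV proves them, except for an asymptotic estimate deferred to the appendix. Section V applies them to the test system of [1], and Section VI concludes.

## II. Problem formulation

Write $[x]_+:=\max\{x,0\}$. For a transfer function $G$, let $Gw$ be its zero-state response to $w$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$. For a signal of period $\Theta$ we write $w=\sum_n w_ne^{i\Omega_nt}$ with $\Omega_n:=2\pi n/\Theta$, and we put $G_n:=G(i\Omega_n)$.

### A. Network model with load control and AGC

The network is a connected graph with incidence matrix $C$ and line constants $\Xi=\mathrm{diag}(\xi_{ij})$. As in [1], the frequency deviations $\omega$, branch flows $P$ and net exports $h:=CP$ obey

$$M_j\dot\omega_j=P_j^m+p_j-D_j\omega_j-d_j-h_j,\qquad \dot P=\Xi C^T\omega. \tag{1}$$

Here $P^m$ is a constant disturbance and $M_j,D_j,\xi_{ij}>0$. The controllable loads $\mathcal L(j)$ at bus $j$ follow the OLC law

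$$d_j=g_j(\omega_j):=\sum_{l\in\mathcal L(j)}\ \operatorname*{arg\,min}_{\underline d_l\le d\le\overline d_l}\big(c_l(d)-\omega_jd\big). \tag{2}$$

A subset $\mathcal A$ of the buses, possibly all of them, is equipped with AGC. We call these buses *areas*. The turbine output $p_j$ is zero for $j\notin\mathcal A$. For $j\in\mathcal A$ it follows the textbook model described in [1, Sec. V-C]:

$$\dot z_j=-K_j(B_j\omega_j+h_j),\qquad a_j\dot v_j=-v_j+z_j-\omega_j/R_j,\qquad b_j\dot p_j=-p_j+v_j. \tag{3}$$

The AGC gain $K_j$, bias $B_j$, droop $R_j$, and governor and turbine time constants $a_j,b_j$ are positive. We assume the following throughout.

**C1:** Each disutility $c_l$ is twice continuously differentiable, with $c_l''\ge1/\alpha_l$ for some $\alpha_l>0$.

Then $g_j$ is nondecreasing and Lipschitz with constant $\alpha_j:=\sum_{l\in\mathcal L(j)}\alpha_l$, which we call the *load gain* of bus $j$.

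At an equilibrium all frequencies equal the unique solution $\omega^*$ of

$$\sum_{j\in\mathcal A}B_j\omega^*+\sum_{j\notin\mathcal A}\big(D_j\omega^*+g_j(\omega^*)-P_j^m\big)=0.$$

This value determines $h,d,p,v,z$, and determines $P$ up to loop flows. We say that the network *converges* if, for every $P^m$, every trajectory of (1)–(3) tends to an equilibrium.

### B. Load gain margin

Consider one area, drop its index, and measure all variables from an equilibrium. Define

$$\Delta(s):=(1+as)(1+bs),\qquad \chi(s):=s\Delta(s)+K,\qquad S(s):=1-\frac{K}{\chi(s)},$$

$$N(s):=\frac{(1/R-KM)s+K(B-D)}{\chi(s)},\qquad Y(s):=Ms+D+N(s).$$

The variable $\zeta:=z-KM\omega$ satisfies $\dot\zeta=-K((B-D)\omega+p-d)$. Thus $(\zeta,v,p)$ is a linear system driven by $(\omega,d)$, with characteristic polynomial $\chi$. We call it the *regulation loop*. If $p^0$ denotes its free response, then

$$p=(1-S)d-N\omega+p^0. \tag{4}$$

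In the frequency domain, the swing equation of the area becomes

$$-h=Y\omega+Sd. \tag{5}$$

Our second standing assumption is that each area is strictly passive without its controllable loads.

**C2:** In each area, $\chi$ is Hurwitz and $\delta:=\inf_{\Omega\in\mathbb R}\operatorname{Re}Y(i\Omega)>0$.

*Remark 1.* The sign condition in C2 is close to necessary even without controllable loads. A line to a single bus without AGC has impedance $i\Omega/\xi+1/(i\Omega M'+D')$, which can take any value in the open right half-plane. If $\operatorname{Re}Y(i\Omega)<0$ for some $\Omega>0$, choosing the value $-1/Y(i\Omega)$ produces an undamped sinusoid. Section V gives explicit inequalities that imply C2.

The *load gain margin* $\alpha^*$ of an area is the supremum of all $\alpha$ with the following property: every network built from copies of this area with load gains at most $\alpha$, and from arbitrary buses without AGC, converges. For a bus without AGC, the corresponding margin is infinite [1]. We ask when it remains infinite with AGC.

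## III. Critical damping as threshold for convergence

### A. Key results

Put $T_0:=\sqrt{a^2-ab+b^2}$ and

$$K^*:=\max_{0\le x\le1/\max(a,b)}x\Delta(-x)=\frac{(a+T_0)(b+T_0)}{(a+b+T_0)^3},\qquad K^\sharp:=\frac1{a+b}.$$

The bounds $1-(a+b)x\le\Delta(-x)\le(1-(a+b)x/2)^2$ give $K^\sharp/4\le K^*\le8K^\sharp/27$.

The gain $K^*$ critically damps the regulation loop. Indeed, $\chi(-x)=K-x\Delta(-x)$, so $\chi$ has three negative real roots when $K\le K^*$. When $K>K^*$, it has one real root $-\rho$, with $\rho>1/\min(a,b)$, and a pair $-\sigma\pm i\nu$. Since $\rho+2\sigma=1/a+1/b$, we have $\rho>2\sigma$, so the pair is dominant. Its overshoot is

$$\theta:=e^{-\pi\sigma/\nu}.$$

Let $k=k_+-k_-$ be the impulse response of $K/\chi$, split into positive and negative parts. Define

$$S_\pm(\Omega):=\int_0^\infty k_\pm(t)(1-e^{-i\Omega t})\,dt,\qquad \mu:=\sup_{\Omega\ne0}\frac{|S_-(\Omega)|^2}{4\operatorname{Re}S_+(\Omega)}.$$

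Since $\int k=1$, we have $S(i\Omega)=S_+(\Omega)-S_-(\Omega)$.

**Theorem 1.** Suppose C1 and C2 hold. If $\alpha_j\mu_j<\delta_j$ for all $j\in\mathcal A$, the network converges. Moreover:

1) If $K\le K^*$, then $\mu=0$. Hence a network with $K_j\le K_j^*$ in every area converges for all loads.
2) If $K^*<K\le K^\sharp$, then $\mu\le\theta/(2(1-\theta))$.

Linear loads have a different threshold.

**Theorem 2.** Suppose C2 holds.

1) If $K_j\le K_j^\sharp$ for all $j\in\mathcal A$, the network converges when (2) is replaced by $d_j=\alpha_j\omega_j$, for any $\alpha_j\ge0$.
2) If an area has $K>K^\sharp$, there is a network of two copies of it, each with one load of quadratic disutility, in which almost no trajectory converges for $P^m=0$.

Our main result concerns the range between the thresholds.

**Theorem 3.** Suppose an area satisfies C2 and $K^*<K\le K^\sharp$. There is a star network centered at this area that has a nonconstant periodic trajectory for $P^m=0$. Its only controllable load is at the center, with disutility

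$$c(d)=\omega_cd+\frac{d^2}{2\alpha}\quad\text{on }[0,\overline d],\qquad \omega_c,\alpha>0. \tag{6}$$

The leaves can be chosen all without AGC, or all with AGC satisfying C2 and $K_j\le K_j^*$.

**Corollary 1.** Under C1 and C2, $\alpha^*=\infty$ if and only if $K\le K^*$.

The last theorem describes how the margin comes down from infinity.

**Theorem 4.** Fix $M,D,R,B,a,b$ such that C2 holds at $K=K^*$. As $K\downarrow K^*$, with implied constants independent of $K$,

$$\nu^2\theta^{-2}\lesssim\alpha^*\lesssim\nu^{-40}\theta^{-2},\qquad\text{and hence}\qquad \ln\alpha^*\sim\frac{2\pi\sqrt{T_0}}{(a+b+T_0)\sqrt{K-K^*}}.$$

### B. Implications

1) *A local tuning rule.* If every area satisfies C2 and keeps $K\le K^*$, no area needs information about the network or the disutilities. The simpler rule $K\le1/(4(a+b))$ suffices.

2) *Limits of small-signal analysis.* For $K^*<K\le K^\sharp$, every linearization on every network is stable by Theorem 2. No eigenvalue study can reveal the orbit of Theorem 3.

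3) *Gradual onset.* The threshold is exact, but slightly above it an exponentially large load gain is needed to prevent convergence.

4) *A remedy for faster AGC.* Suppose each area adds its controllable load to its control error, so that $\dot z=-K(B\omega+h+d)$. Then $S$ is replaced by $1$ in (4)–(5), and the proof of Theorem 1 gives convergence under C1 and C2 alone.

5) *Scope.* Theorem 3 is a worst-case statement, and its leaves are lightly damped and finely tuned. It disproves convergence of all trajectories. We do not claim that the orbit is attracting, or that a step disturbance reaches it from rest.

## IV. Convergence analysis

We will use the identity

$$\operatorname{Re}S(i\Omega)=\frac{\Omega^2\big(|\Delta(i\Omega)|^2-K(a+b)\big)}{|\chi(i\Omega)|^2}. \tag{7}$$

It shows that $\operatorname{Re}S(i\Omega)>0$ for all $\Omega\ne0$ when $K\le K^\sharp$.

### A. Convergence and small-signal stability

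The first lemma is the Zames–Falb argument [11], with an error term for the overshoot.

**Lemma 1.** Let $g$ be nondecreasing and $\alpha$-Lipschitz with $g(0)=0$. If $w\in L^2(\mathbb R)$ and $d=g(w)$, then $\langle w,Sd\rangle\ge-\alpha\mu\|w\|^2$.

*Proof:* Assume $\alpha>0$. The convex function $G(x):=\int_0^xg$ satisfies

$$G(y)\ge G(x)+g(x)(y-x)+\frac{(g(y)-g(x))^2}{2\alpha}.$$

Put $x=w(t)$ and $y=w(t+\tau)$, and integrate over $t$. The terms in $G$ cancel, leaving

$$\langle w,d-d(\cdot-\tau)\rangle\ge\frac1{2\alpha}\|d-d(\cdot-\tau)\|^2.$$

Integrate this against $k_+(\tau)$ and use Parseval's identity:

$$\langle w,Sd\rangle\ge\frac1{2\pi}\int\Big(\frac{\operatorname{Re}S_+}{\alpha}|\hat d|^2-|S_-||\hat w||\hat d|\Big)d\Omega.$$

Minimizing the integrand over $|\hat d|$ gives the claim. ■

*Proof of Theorem 1:* Measure all variables from an equilibrium, and take the function used in [1],

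$$U:=\tfrac12\sum_jM_j\omega_j^2+\tfrac12P^T\Xi^{-1}P,\qquad \dot U=-\sum_j\omega_j(D_j\omega_j+d_j-p_j).$$

Let $w_j:=\omega_j1_{[0,T]}$, and truncate $d_j$ in the same way. For $j\in\mathcal A$, equation (4), causality, C2 and Lemma 1 give

$$\int_0^T\omega_j(D_j\omega_j+d_j-p_j)\,dt=\langle w_j,(D_j+N_j)w_j+S_jd_j-p_j^0\rangle\ge(\delta_j-\alpha_j\mu_j)\|w_j\|^2-\|p_j^0\|\|w_j\|.$$

For $j\notin\mathcal A$ the same integral is at least $D_j\|w_j\|^2$. Hence, for some $\gamma>0$,

$$U(T)+\gamma\sum_j\|w_j\|^2\le U(0)+\sum_{j\in\mathcal A}\|p_j^0\|\|w_j\|.$$

Each $p_j^0$ decays exponentially, so $\omega\in L^2$ and $U$ is bounded. The regulation loops are stable, so the whole state and its derivative are bounded. Barbalat's lemma gives $\omega\to0$, and then $d,\zeta,v,p\to0$. Since $\dot\omega$ is uniformly continuous, also $\dot\omega\to0$, and (1) gives $CP\to0$. Finally, $P(t)-P(0)$ lies in the range of $\Xi C^T$, on which $C$ is injective. Therefore $P(t)$ converges.

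If $K\le K^*$, then $k$ is a convolution of three exponential densities, so $k_-=0$ and $\mu=0$. If $K>K^*$, then

$$k=\big(\rho e^{-\rho t}\big)*\Big(\frac{\sigma^2+\nu^2}{\nu}e^{-\sigma t}\sin\nu t\Big). \tag{8}$$

The second factor has integral $(1+\theta)(-\theta)^n$ over $[n\pi/\nu,(n+1)\pi/\nu]$. Hence $\int k_-\le\theta/(1-\theta)$. By Cauchy–Schwarz, $|S_-|^2\le2(\int k_-)\operatorname{Re}S_-$. For $K\le K^\sharp$, (7) gives $\operatorname{Re}S_-\le\operatorname{Re}S_+$, which proves the bound on $\mu$. ■

*Proof of Theorem 2:* For linear loads, (7) gives $\langle w,Sd\rangle\ge0$, and the preceding proof applies.

Now let $K>K^\sharp$. Join two copies of the area by a line with $\xi=\alpha\epsilon/2$, and give each the disutility $d^2/(2\alpha)$ on $[-1,1]$. Near the unique equilibrium the system is linear. By (5), it has a mode with $\omega_2=-\omega_1$ at every right half-plane zero of

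$$sY(s)/\alpha+sS(s)+\epsilon.$$

We have $sS(s)=K^{-1}s^2(1+\gamma s+O(s^2))$, where $\gamma:=a+b-1/K>0$. Thus $sS+\epsilon$ vanishes at a point

$$s=i\sqrt{K\epsilon}+\tfrac12\gamma K\epsilon+O(\epsilon^{3/2}),$$

which has positive real part for small $\epsilon$. By Rouché's theorem, such a zero persists for large $\alpha$.

A convergent trajectory must eventually lie in the stable subspace, which is a proper subspace. The flow maps are bi-Lipschitz, so the initial states of convergent trajectories form a null set. ■

### B. Construction of periodic trajectories

The load (6) acts only while the frequency exceeds $\omega_c$. If $\omega_c$ is just below the peak of a periodic frequency waveform, the load is close to a train of impulses. We first find a waveform for which impulses at the peak, filtered by $S$, supply energy at every harmonic. We then build a network that absorbs exactly this energy.

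**Lemma 2.** Let $K^*<K\le K^\sharp$. There is a real trigonometric polynomial $w$, with zero mean and some degree $m\ge1$, that attains its maximum only at multiples of its period and satisfies

$$\operatorname{Re}(\overline{w_n}S_n)<0,\qquad 1\le n\le m.$$

*Proof:* Let $F$ be the inverse Laplace transform of $S(s)/s^2=\Delta(s)/(s\chi(s))$. It is continuous, with $F=0$ for $t\le0$. With $\lambda:=-\sigma+i\nu$, partial fractions give, for $t\ge0$,

$$F(t)=\frac1K-Ae^{-\rho t}-\frac1\nu\operatorname{Im}(Qe^{\lambda t}),\qquad A=\frac{K}{ab\rho^2|\lambda+\rho|^2},\quad Q=\frac{K}{ab\lambda^2(\lambda+\rho)}. \tag{9}$$

The cosine transform of $F-1/K$ on $t\ge0$ is $-\operatorname{Re}S(i\Omega)/\Omega^2$. Inverting it, and using $F(0)=0$ and (7), we obtain

$$F(t)=\frac2\pi\int_0^\infty\frac{\operatorname{Re}S(i\Omega)}{\Omega^2}(1-\cos\Omega t)\,d\Omega>0\qquad(t>0).$$

Since $\rho>\sigma$, the function $F$ exceeds its limit $1/K$ somewhere and attains its maximum. Let $\tau>0$ be its first global maximizer. By (9),

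$$F''+2\sigma F'+|\lambda|^2(F-1/K)=-A|\lambda+\rho|^2e^{-\rho t}<0,$$

so $F''(\tau)<0$. Define

$$\psi(t):=F(t+\tau)-F(t-\tau),\qquad\text{so that}\qquad \hat\psi(\Omega)=-\frac{2i\sin\Omega\tau}{\Omega^2}\,S(i\Omega). \tag{10}$$

Call a signal *neutral* if its Fourier transform, or Fourier coefficient, at each $\Omega\ne0$ lies in $i\mathbb R\,S(i\Omega)$. Then $\psi$ is neutral. It decays exponentially and satisfies $\psi\le\psi(0)=F(\tau)$ and $\psi''(0)<0$.

Any other maximizers of $\psi$ form a compact subset of $(0,\tau]$. To remove them, take an even, smooth, compactly supported function $\beta$ that equals $1$ near them and $0$ near the origin. The function $\Delta(\partial_t)\chi(-\partial_t)\beta$ equals $K$ near those maximizers and vanishes near the origin. It is neutral, because its transform is $S(i\Omega)|\chi(i\Omega)|^2\hat\beta(\Omega)/(i\Omega)$. After subtracting a small positive multiple of it, we may assume that $0$ is the only maximizer.

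Now perform four operations.

(i) Convolve with an even smooth probability density of small support, and periodize with period $\Theta=2\pi J$ for a large integer $J$.

(ii) Truncate the Fourier series at a large degree $m\ge J$. The result is still neutral.

(iii) Subtract $\eta\sum_{0<|n|\le m}S_ne^{i\Omega_nt}$ for a small $\eta>0$. Then $\operatorname{Re}(\overline{w_n}S_n)=-\eta|S_n|^2<0$.

(iv) Add the multiple of $\kappa(t):=\operatorname{Re}(iS(i)e^{it})$ that restores a zero derivative at the origin. This is possible because $\kappa'(0)=-\operatorname{Re}S(i)\ne0$. It preserves the identity in (iii) because $\kappa$ is neutral.

The total change can be made arbitrarily small, uniformly on $[-\Theta/2,\Theta/2]$ and in $C^2$ on a fixed neighborhood of $0$. Hence $0$ remains the only maximizer in a period. Subtracting the mean completes the proof. ■

**Lemma 3.** Suppose an area satisfies C2. Let $w$ be a real trigonometric polynomial of degree $m$ with zero mean and $w_1,\dots,w_m\ne0$. Let $\omega_c,\alpha>0$ and $f:=[w-\omega_c]_+$. If

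$$\operatorname{Re}\big(Y_n+\alpha S_nf_n/w_n\big)<0,\qquad 1\le n\le m, \tag{11}$$

then the conclusion of Theorem 3 holds with these $\omega_c$ and $\alpha$.

*Proof:* Put $y_n^*:=-Y_n-\alpha S_nf_n/w_n$. Fix a closed polydisc $\mathcal D\subset\mathbb C^m$ centered at $y^*$, on which every coordinate has positive real part. Let $\Lambda$ be large. Since $Y(s)\sim Ms$, we can choose $m'\ge m$ with $|Y_n|\ge2\Lambda$ for $n>m'$. Extend each $y\in\mathcal D$ by $y_n:=2\Lambda$ for $m<n\le m'$.

*The leaves.* Given $y$ and a small $\epsilon>0$, attach leaves $j=1,\dots,m'$ with

$$M_j=\epsilon,\qquad D_j=\epsilon^2\Omega_j^2\operatorname{Re}\frac1{y_j},\qquad \frac1{\xi_j}=\frac1{\epsilon\Omega_j^2}+\frac1{\Omega_j}\operatorname{Im}\frac1{y_j}.$$

Without AGC, leaf $j$ has admittance $Y^{(j)}(s)=M_js+D_j$. To equip it with AGC, use the time constants $a,b$ and take $K_j=\epsilon^2$, $1/R_j=\epsilon^3$ and $B_j=D_j+\epsilon^3$. For small $\epsilon$ we have $K_j\le K^*$. The admittance then changes by $\epsilon^3K_j/\chi_j$, whose modulus on the imaginary axis is at most $\epsilon^3$. In particular, C2 holds at the leaf.

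In both cases the branch impedance $Z^{(j)}(s):=s/\xi_j+1/Y^{(j)}(s)$ satisfies

$$Z^{(j)}_j=\frac1{y_j}+O(\epsilon),\qquad Z^{(j)}_n=\frac{i\Omega_n}{\epsilon}\big(\Omega_j^{-2}-\Omega_n^{-2}+O(\epsilon)\big)\quad(n\ge1,\ n\ne j),$$

uniformly in $n$ and $y$. The total admittance $W:=\sum_j1/Z^{(j)}$ therefore satisfies $W_n=y_n+O(\epsilon)$ for $1\le n\le m'$ and $W_n=O(\epsilon)$ for $n>m'$. Each $W_n$ is continuous in $y$. For small $\epsilon$, we have $|Y_n+W_n|\ge\Lambda$ for all $n>m$.

*The high harmonics.* We seek a central frequency $\omega=w+q$, where $q$ is real and has only harmonics $|n|>m$. With $d:=\alpha[\omega-\omega_c]_+$, equation (5) requires

$$(Y_n+W_n)\omega_n+S_nd_n=0. \tag{12}$$

For $|n|>m$ this reads $q_n=-S_nd_n/(Y_n+W_n)$. The right side is a Lipschitz function of $q\in L^2$ with constant at most $\alpha\sup_n|S_n|/\Lambda$. For large $\Lambda$ it is a contraction. Its fixed point $q(y)$ is continuous in $y$, and $\|q(y)\|=O(1/\Lambda)$ with a constant independent of $\epsilon$ and $y$.

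*The low harmonics.* For $1\le n\le m$, equation (12) says that $y$ is a fixed point of the continuous map

$$y\mapsto\big(y_n-W_n-Y_n-S_nd_n/w_n\big)_{n=1}^m=y^*+O(1/\Lambda)+O(\epsilon).$$

Choose first $\Lambda$ large and then $\epsilon$ small. The map then sends $\mathcal D$ into itself, and Brouwer's theorem gives a fixed point. For $n=0$, equation (12) holds because $\omega_0=0$ and $S(0)=0$.

*The trajectory.* Give the flow to leaf $j$ the Fourier coefficients $\omega_n/Z_n^{(j)}$, and give its frequency the coefficients $\omega_n/(Z_n^{(j)}Y_n^{(j)})$. Take the periodic responses of the regulation loops. These $L^2$ functions satisfy (1) and (3) harmonic by harmonic, so they are continuous and form a classical solution. Choosing $\overline d>\max d$ makes (2) hold for the disutility (6). The solution is nonconstant because $\omega_1=w_1\ne0$. ■

*Proof of Theorem 3:* Take $w$ from Lemma 2, and note that $w(0)>0$. As $\omega_c\uparrow w(0)$, the support of $f=[w-\omega_c]_+$ shrinks to the multiples of the period, so $f_n/f_0\to1$ for each $n$. Fix $\omega_c>0$ such that $\operatorname{Re}(S_nf_n/w_n)<0$ for $1\le n\le m$. Then (11) holds for large $\alpha$, and Lemma 3 applies. ■

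Corollary 1 follows from Theorem 1 for $K\le K^*$, from Theorem 3 for $K^*<K\le K^\sharp$, and from Theorem 2 for $K>K^\sharp$.

## V. Case studies

### A. Areas with the standard bias

Let $B=D+1/R$, as in [1]. With $x:=\Omega^2$,

$$\operatorname{Re}N(i\Omega)=\frac1R\cdot\frac{K^2+\big(1-K(a+b+MR)\big)x-(1-KMR)abx^2}{K^2+\big(1-2K(a+b)\big)x+(a^2+b^2)x^2+a^2b^2x^3}.$$

If $K(a+b)\le1/2$ and $K(a+b+MR)\le1$, it follows that

$$\delta\ge D-\frac{ab}{R(a^2+b^2)}. \tag{13}$$

By Theorem 1, a network therefore converges for all loads satisfying C1 whenever each area has the standard bias and

$$K\le\min\Big\{K^*,\ \frac1{a+b+MR}\Big\},\qquad DR>\frac{ab}{a^2+b^2}.$$

### B. The 16-generator test system

The simulation in [1] uses $a=0.04$ s, $b=5$ s, $R=0.1$, $K=0.05$ and $M_j\le10.36$ s. Its load gains are at most 200. For these time constants,

$$K^*\approx0.0498,\qquad K^\sharp\approx0.198.$$

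The simulated gain is thus 0.4% above critical damping. Inequality (13) gives $\delta_j\ge D_j-0.08$, so C2 holds at buses 13–16, where $D_j\ge3$. By Corollary 1, these areas have a finite load gain margin.

The margin is nevertheless enormous. Here $\sigma\approx0.0998$ and $\nu\approx0.00633$, so $\theta<10^{-21}$, and Theorem 1 gives $\alpha^*>10^{21}$.

Buses 1–12 have $D_j=0$ in [1] and fall outside our assumptions. If they are given any damping $D_j\ge0.1$, with the corresponding standard bias, Theorem 1 proves convergence of the model (1)–(3) of this system for every connected choice of lines.

## VI. Conclusion

We studied tie-line bias AGC together with optimal load control on linearized lossless networks. For areas that are strictly passive without their controllable loads, convergence holds for all networks and all strongly convex disutilities exactly when the regulation loop is at least critically damped. The corresponding threshold for linear loads is about four times higher. Just beyond critical damping, the safe load gain behaves like the inverse square of the overshoot.

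It remains open whether the periodic orbits can be made attracting, and what the threshold is when every bus must use the same AGC tuning. Reheat and hydro turbines, sampled measurements and sinusoidal power flows are other natural extensions.

## VII. Appendix: proof of Theorem 4

All estimates are for $K\downarrow K^*$. The cubic $x\Delta(-x)$ has second derivative $-2T_0$ at its local maximizer $x^*=1/(a+b+T_0)$. Hence $\sigma\to x^*$ and $\nu^2\sim(K-K^*)/T_0$, so the formula for $\ln\alpha^*$ follows from the two bounds. By continuity, $\delta\gtrsim1$, and $\operatorname{Re}Y$ is uniformly bounded on the imaginary axis. Also $|S(i\Omega)|\asymp\min(1,|\Omega|)$.

### A. Lower bound

Equation (8) gives $\int(1+t)k_-(t)\,dt\lesssim\theta/\nu$, so $|S_-|\lesssim(\theta/\nu)\min(1,|\Omega|)$. By (7), $\operatorname{Re}S_+\ge\operatorname{Re}S\gtrsim\min(1,\Omega^2)$. Thus $\mu\lesssim\theta^2/\nu^2$, and Theorem 1 gives the bound.

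### B. Upper bound

We make the construction of Lemma 2 quantitative. Call a function $w$, depending on $K$, *peaked* if for some fixed $\ell>0$:

- $w'(0)=o(\theta)$;
- $-w''\asymp\theta$ on $[-\ell,\ell]$;
- $w(0)-w\gtrsim\theta$ elsewhere, modulo the period if there is one.

This property survives the addition of a function that is $o(\theta)$ in $C^2$. After halving $\ell$, it also survives convolution with a probability measure whose support shrinks to $0$.

*The function $\psi$ is peaked.* In (9) we have $|Q|\asymp1$ and

$$0<\arg Q=2\arctan\frac\nu\sigma-\arctan\frac{\nu}{\rho-\sigma}=O(\nu).$$

Put $t_0:=(\pi-\arg Q)/\nu$ and $\theta_1:=|Q|e^{-\sigma t_0}\asymp\theta$. For $t\ge-t_0$,

$$F(t_0+t)=\frac1K+\theta_1e^{-\sigma t}\frac{\sin\nu t}{\nu}-Ae^{-\rho(t_0+t)}.$$

Thus $F\le1/K$ up to time $t_0$. Since $\rho>2\sigma$, the function $(F(t_0+t)-1/K)/\theta_1$ tends to $te^{-x^*t}$ uniformly on $t\ge0$, together with two derivatives. Hence $\tau=t_0+1/x^*+o(1)$. Since $F\ge0$, the function $\psi$ in (10) is peaked.

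*A peaked polynomial.* Let $J:=\lceil\nu^{-2}\rceil$, $\Theta:=2\pi J$ and $m:=J^3$. Then $\tau=O(\sqrt J)$ and $\ln(1/\theta)=O(\sqrt J)$.

Convolve $\psi$ with the $J$-fold convolution of the uniform density on $[-J^{-3/2},J^{-3/2}]$. This kernel is even, is supported in $[-J^{-1/2},J^{-1/2}]$, and has transform of modulus at most $(J^{3/2}/|\Omega|)^J$. Periodization changes the result by $o(\theta)$ in $C^2$ on $[-\Theta/2,\Theta/2]$. The Fourier coefficients are bounded, because $|\hat\psi|=O(\tau)$. Truncation at degree $m$ changes the function by $O(J^{7-J/2})=o(\theta)$ in $C^2$.

Apply operation (iii) of Lemma 2 with $\eta=\theta J^{-8}$, a change of size $O(\theta/J)$ in $C^2$, and subtract the mean. We obtain a peaked polynomial $\tilde w$ with

$$|\tilde w_n|\lesssim1,\qquad -\operatorname{Re}(\overline{\tilde w_n}S_n)=\eta|S_n|^2\gtrsim\theta J^{-10},\qquad 1\le n\le m. \tag{14}$$

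*Accounting for the pulse width.* Let $\mathcal P$ be the set of probability measures on $[-J^{-3},J^{-3}]$. For $u\in\mathcal P$, put

$$w^u:=(\tilde w+\gamma_u\kappa)*u,$$

where $\gamma_u=o(\theta)$ is the unique number for which $(w^u)'(0)=0$. These functions are peaked uniformly in $u$. Hence, for a fixed $c_0>0$,

$$w^u(t)\le w^u(0)-c_0\theta\min(1,t^2),\qquad |t|\le\Theta/2.$$

Set $\omega_c:=w^u(0)-c_0\theta J^{-6}$, which is positive because $w^u$ has zero mean. Within one period, $f:=[w^u-\omega_c]_+$ is supported in $[-J^{-3},J^{-3}]$. The bound on $(w^u)''$ shows that its integral is $I_u\gtrsim\theta J^{-9}$.

The map $u\mapsto f(t)\,dt/I_u$ is weakly continuous from the compact convex set $\mathcal P$ into itself. By the Schauder–Tychonoff theorem it has a fixed point $u$. For this $u$ and $w:=w^u$,

$$f_n=\frac{I_u}{\Theta}\,\hat u(\Omega_n),\qquad w_n=(\tilde w_n+\gamma_u\kappa_n)\,\hat u(\Omega_n).$$

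For $1\le n\le m$ we have $\hat u(\Omega_n)\ne0$, since $\Omega_nJ^{-3}\le1/J$. This factor cancels in $f_n/w_n$. As $\kappa$ is neutral, (14) gives $w_n\ne0$ and

$$-\operatorname{Re}(S_nf_n/w_n)\gtrsim\theta^2J^{-20}.$$

Therefore (11) holds for some $\alpha\lesssim\theta^{-2}J^{20}$. Lemma 3 then gives $\alpha^*\lesssim\nu^{-40}\theta^{-2}$. ■
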